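\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{One motor motif per synapse: capacity of winner-less competition networks for timed behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that imitates others has to retain long behaviors in which a few motor motifs recur with different durations. The usual winner-less competition models spend one neuron on each occurrence of a motif. Here we show that one synapse is enough. We consider the inhibitory Lotka--Volterra network with a sufficiently weak constant input and allow interneurons, which issue no motor command. For a fixed library of motifs and a bounded ratio of durations, every repertoire of periodic behaviors of total length $L$ is reproduced, with exact timing, by coexisting locally stable limit cycles of a network of $(1+o(1))\sqrt L$ neurons. For almost all durations, fewer than $\sqrt{L-2}$ neurons cannot do this. Thus the capacity of $n$ neurons is asymptotically $n^2$ timed motifs. Without interneurons the required size is still of order $\sqrt L$. We then consider a learner that is wired in advance for the lengths and the range of durations of the behaviors, and that sees only the teacher's movements. One demonstration gives it the correct order of motifs, and $k$ rounds of cued rehearsal bring all relative timing errors below $10^{-k}$, whatever the value of $L$.
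\end{abstract}

\section{Introduction}

A dance, a song, or a spoken phrase is built from a small library of primitives. Each primitive returns many times, and its duration and its successor change from one occurrence to the next. An agent that learns by imitation must keep many such behaviors in one neural network. How large does this network have to be?

Winner-less competition (WLC) is a standard dynamical mechanism for sequential activity \cite{Rab01,Afr04}. Neurons inhibit each other asymmetrically, and the state travels along a chain of saddles, with one neuron active at each. Calvo Tapia, Tyukin, and Makarov \cite{CTM} applied this mechanism to social learning and asked how a small network can generate and copy a large variety of motor behaviors. Their network of $n$ neurons can be tuned to any of the $(n-1)!$ cyclic orders of $n$ motifs, with adjustable durations. Their learner reads the teacher's neural state and needs at most $n-1$ cycles to find the order.

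Factorial counts of this kind \cite{Rab01,CTM} tell us how many behaviors appear as the couplings vary. They do not tell us how much one network holds. In \cite{CTM} it holds a single behavior of length $n$, and a movement that occurs twice takes two neurons. A dedicated unit for each item is also used in other WLC memories and pattern generators \cite{Sel03,Hor15}, and a dedicated population for each repetition was suggested for networks that learn event timing \cite{Vel15}. The recent oscillator memory of Guo and Pasqualetti \cite{Guo26} has a recognition variable and an attention variable for each stored pattern. In all these designs the dimension grows linearly with the stored material.

Other models suggest that much more is possible. Following Alon, Dewdney, and Ott \cite{ADO}, Horne and Hush \cite{HH} and Indyk \cite{Ind} simulated automata with $L$ states by $O(\sqrt L)$ threshold units. These networks have an external clock, so the problem of generating durations does not arise. For spiking networks, the storage of precise times was studied by Memmesheimer and colleagues \cite{Mem14}. Closest to our question, Aguettaz and Loeliger \cite{AL} found numerically that networks with transmission delays replay random spike trains stably, with a capacity that appears to grow at least linearly with the number of synapses. To our knowledge, no sharp capacity theorem is available for stable, autonomously timed sequences in a WLC network.

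In this work we prove such a theorem for the Lotka--Volterra equation used in \cite{CTM}. We fix the library of motifs, assume that the ratio of durations is bounded, and allow interneurons. If the constant input is below a fixed negative power of the network size, then $(1+o(1))\sqrt L$ neurons store any repertoire of total length $L$ (Theorem~\ref{T1}). Each behavior is a locally stable limit cycle with exactly the prescribed durations. For almost all durations the leading constant cannot be improved (Theorem~\ref{T2}). Finally, a suitably prewired learner acquires the repertoire from the observed movements, in a number of cued rehearsals that does not depend on $L$ (Theorem~\ref{T3}).

The construction uses the neurons that are silent. The logarithm of a small activity integrates the inhibition received by the neuron, so it can carry a number from one saddle to a later one. The constant input puts a floor under the activity, so the number can also be erased. With these two operations the network reads its own coupling matrix, one entry at a time.

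\section{Motor motifs and repertoires}

We fix a library of $m\ge2$ motor motifs, numbered $1,\dots,m$. For a wheeled robot one may take $m=3$: straight motion, left turn, and right turn.

\begin{definition}
A behavior of length $\ell\ge2$ is a cyclic list $(a_1,T_1),\dots,(a_\ell,T_\ell)$ of motifs $a_k\in\{1,\dots,m\}$ and durations $T_k>0$, in which neighboring motifs differ. A repertoire is a finite family of behaviors. If their lengths are $L_1,\dots,L_q$, its total length is $L=L_1+\dots+L_q$.
\end{definition}

We identify a behavior with the periodic step function that equals $a_1$ for time $T_1$, then $a_2$ for time $T_2$, and so on. There is no restriction on repetitions or on fragments shared by different behaviors. A repertoire may consist of one long behavior, of $L/2$ short ones, or of any mixture of lengths. In the construction we assume that
\begin{equation}\label{range}
T/K\le T_k\le T
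\end{equation}
for all durations, where $T>0$ is a time scale and $K\ge1$ is a constant.

\section{Neural network driving a repertoire}

\subsection{Model and capacity}

The activities $x\in(0,\infty)^n$ obey
\begin{equation}\label{LV}
\mu\dot x=x\odot(1_n-\rho x)+\epsilon\,1_n .
\end{equation}
Here $\odot$ is the componentwise product, $\rho$ is a matrix with positive entries, $\epsilon>0$ is the input, and $\mu>0$ is a common time constant.

Each neuron is either linked to one motif or is an \emph{interneuron}. The \emph{winner} at time $t$ is the most active neuron immediately after $t$; persistent ties go to the smallest index. The \emph{output} is the motif linked to the most recent winner that is not an interneuron. In other words, the agent continues its current movement while an interneuron wins. If there are no interneurons, this is the readout of \cite{CTM}.

\begin{definition}
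A network stores a repertoire if, for each behavior of the repertoire, Eq.~\eqref{LV} has a hyperbolic attracting limit cycle whose output equals that behavior up to a time shift.
\end{definition}

\begin{theorem}\label{T1}
Let $m\ge2$, $K\ge1$, and $0<\eta<1$. There is a constant $C_0=C_0(m,K,\eta)$ with the following property. For every repertoire of total length $L$ satisfying \eqref{range} there is
\begin{equation}
n\le(1+o(1))\sqrt L+2m
\end{equation}
such that, for every $0<\epsilon\le n^{-C_0}$, some network \eqref{LV} of $n$ neurons stores the repertoire. The term $o(1)$ depends only on $L$ and vanishes as $L\to\infty$. For a single behavior, $n\le\sqrt L+O(L^{1/3})+2m$.

The couplings satisfy $\rho_{ii}=1$ and $15/16\le\rho_{ij}\le2$. One neuron is linked to each motif and the rest are interneurons. The neuron linked to a motif is the winner for at least a fraction $1-\eta$ of every occurrence of that motif.
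\end{theorem}

\begin{theorem}\label{T2}
Fix the orders of motifs in a repertoire of total length $L$. For Lebesgue almost every choice of the $L$ durations, any network \eqref{LV} that stores the repertoire has $n\ge\sqrt{L-2}$ neurons.
\end{theorem}

Interneurons affect at most the constant factor.

\begin{corollary}\label{C1}
Under the assumptions of Theorem~\ref{T1}, and for sufficiently small $\epsilon$, the repertoire is also stored by a network without interneurons that has at most $m$ times as many neurons. For fixed $m$ and $K$ and almost all durations satisfying \eqref{range}, the smallest such network therefore has $\Theta(\sqrt L)$ neurons.
\end{corollary}

The proofs are given in Appendices~\ref{AC} and~\ref{AD}. In the rest of this section we build the network.

\subsection{Levels of silent neurons}

We introduce
\begin{equation}
\Lambda=\ln\frac1\epsilon,\qquad z_k=1+\frac{\ln x_k}{\Lambda},\qquad \tau=\frac{t}{16\mu\Lambda},\qquad \rho_{kj}=1-\frac{r_{kj}}{16},
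\end{equation}
with $r_{kk}=0$. We call $z_k$ the \emph{level} of neuron $k$ and $r_{kj}$ its \emph{rate under} $j$. Level $1$ means that the neuron is on, and level $0$ is the floor $x_k=\epsilon$.

For small $\epsilon$ one expects the following \emph{limiting system}. While $j$ is on, each level changes according to $dz_k/d\tau=r_{kj}$, except that it cannot fall below $0$. When another neuron reaches level $1$, it replaces $j$. Logarithmic limits of this kind are familiar in population dynamics; see, e.g., \cite{Bunin}. We use the limiting system as a design tool, and Lemma~\ref{L3} justifies it for our network.

Only three kinds of rates are needed. A positive rate raises a level, the rate $0$ holds it, and the rate $-16$ erases it within time $1/16$.

\subsection{Addresses}

The data will be kept in the couplings among $p^3$ memory neurons, indexed by $d=(d_1,d_2,d_3)\in\{1,\dots,p\}^3$. Three much smaller counters will select the coupling to be read.

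For $h=1,2,3$, a counter is a finite set $R_h$ with a digit map $e_h:R_h\to\{1,\dots,p\}$ and a permutation $b\mapsto b^+$ without fixed points. We write $b^-$ for the predecessor of $b$. An \emph{address} is a triple $c=(c_1,c_2,c_3)\in R_1\times R_2\times R_3$. It advances componentwise to $c^+$ and points to
\[
d(c)=\big(e_1(c_1),e_2(c_2),e_3(c_3)\big).
\]

\begin{lemma}\label{L1}
For any integers $L_1,\dots,L_q\ge2$ with sum $L$ there are counters and distinct orbits $O_1,\dots,O_q$ of $c\mapsto c^+$ such that:
\begin{enumerate}
\item[(i)] $L_\nu\le|O_\nu|\le2L_\nu$ for all $\nu$;
\item[(ii)] $e_3(b^+)\ne e_3(b)$ for all $b\in R_3$;
\item[(iii)] the map $c\mapsto(d(c^-),d(c))$ is injective on $\mathcal A=O_1\cup\dots\cup O_q$;
\item[(iv)] $p^3+2p+2\sum_h|R_h|\le(1+o(1))\sqrt L$, where $o(1)$ depends only on $L$.
\end{enumerate}
For $q=1$ the bound in (iv) can be replaced by $\sqrt L+O(L^{1/3})$.
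\end{lemma}

The proof is given in Appendix~\ref{AA}. It combines Balister's theorem on closed trails \cite{Bal} with the classical idea of multiplying de Bruijn sequences of coprime periods \cite{Rees}.

By (i) we can cut some motifs of behavior $\nu$ in half so that it has exactly $|O_\nu|$ pieces. We assign the pieces, in order, to the addresses of $O_\nu$. Let $a(c)$ be the motif of the piece at address $c$, and let $16mT\theta_c$ be its duration. Then
\begin{equation}
\theta_0\le\theta_c\le\frac1{16m},\qquad\text{where }\ \theta_0=\frac1{32mK}.
\end{equation}

\subsection{Couplings}

The network consists of fourteen layers, which will fire in the cyclic order
\begin{equation}\label{order}
U_1,\ A_1,\ B_1,\ U_2,\ A_2,\ B_2,\ U_3,\ A_3,\ B_3,\ Y,\ D,\ Z,\ Q,\ M.
\end{equation}
Each $U_h$ is a single neuron. The counter neurons $A_h(b)$ and $B_h(b)$ are indexed by $b\in R_h$. The neurons $Y(e)$ and $Z(e)$ are indexed by a digit $e\in\{1,\dots,p\}$, and $D(d)$ are the memory neurons. The neurons $Q_a$ and $M_a$ are indexed by motifs. We link $M_a$ to motif $a$; all others are interneurons. In total,
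\begin{equation}\label{size}
n=p^3+2p+2\sum_h|R_h|+2m+3 .
\end{equation}

We set
\begin{equation}\label{par}
\sigma_a=\frac14+\frac a{2m},\qquad \kappa=\frac{\eta\theta_0}{48},\qquad \mu=\frac{m\kappa T}{\Lambda}.
\end{equation}
One unit of $\tau$ then corresponds to the physical time $16mT\kappa$.

For each $c\in\mathcal A$ the coupling from $D(d(c^-))$ to $D(d(c))$ is \emph{plastic}, with the rate
\begin{equation}\label{w}
w_c=1-\sigma_{a(c)}+\xi_c .
\end{equation}
Its coarse part encodes the motif and its fine part $\xi_c$ encodes the duration. By Lemma~\ref{L1}(iii), different addresses use different couplings. The vector $\xi$ ranges over the box
\[
\Xi=\{\xi:\ |\xi_c-\theta_c|\le\theta_0/2\ \text{ for all }c\in\mathcal A\},
\]
on which $1/4<w_c<3/4$. Table~\ref{tab} lists all the rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l p{0.74\textwidth}}
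\hline
Neuron & Its rates\\
\hline
$U_1$ & $1$ under layer $Y$; $0$ under layers $D$ and $Z$; $1-\sigma_a$ under $Q_a$; $\kappa$ under layer $M$\\
$U_2$, $U_3$ & $1$ under layer $B_1$, respectively $B_2$\\
$A_h(b)$ & $1$ under $U_h$; $1/2$ under $B_h(b^-)$; $0$ under all layers other than $U_h$, $A_h$, $B_h$\\
$B_h(b)$ & $1$ under $A_h(b)$\\
$Y(e)$ & $1$ under $B_3(b)$ if $e_3(b)=e$\\
$D(d)$ & $1$ under $Y(d_3)$; $w_c$ under $D(d(c^-))$ if $c\in\mathcal A$ and $d(c)=d$; $0$ under $A_h(b)$ if $e_h(b)=d_h$; $0$ under $Z(e)$ if $e\ne d_3$; $0$ under all layers $U_h$, $B_h$, $Q$, $M$\\
$Z(e)$ & $1$ under $D(d)$ if $d_3=e$\\
$Q_a$ & $(1-\sigma_a^2)/4$ under layer $B_3$; $\sigma_a/2$ under layer $Y$; $0$ under layer $D$; $1$ under layer $Z$\\
$M_a$ & $1$ under $Q_a$\\
\hline
\end{tabular}
\caption{The rates $r_{kj}$ for $k\ne j$. Every rate not listed is $-16$, that is, $\rho_{kj}=2$.}
\label{tab}
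\end{table}

\subsection{Reading one synapse}

We call one passage through the layers \eqref{order} a \emph{step}. It starts at time $1/32$ after $U_1$ switches on. The reference state $z^c(\xi)$ for the step at address $c\in\mathcal A$ has the following levels:
\begin{itemize}
\item $1$ for $U_1$, $17/32$ for $A_1(c_1)$, and $1/32$ for the rest of layer $A_1$;
\item $1/2$ for $A_2(c_2)$, $A_3(c_3)$, and $M_{a(c^-)}$;
\item $w_{c'}$ for $D(d(c'))$ whenever $c'\in\mathcal A$ and $d(c'^-)=d(c^-)$;
\item $0$ for all other neurons.
\end{itemize}
In particular, $D(d(c))$ has level $w_c$.

\begin{lemma}\label{L2}
Let $\xi\in\Xi$. Start the limiting system with $U_1$ on, with $A_1(c_1)$ at level $17/32$, and with all levels within $\theta_0/8$ of $z^c(\xi')$ for some $\xi'\in\Xi$. Put $a=a(c)$ and let $1-s$ be the initial level of $D(d(c))$. Then one neuron of each layer fires, in the order \eqref{order}. In layer $M$ this neuron is $M_a$, and it stays on for time $(\sigma_a-s)/\kappa$. The step ends in the state $z^{c^+}(\xi)$.
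\end{lemma}

\begin{proof}
The assumptions give
\begin{equation}\label{window}
\frac{3\theta_0}8\le\sigma_a-s\le\frac1{8m},\qquad \frac14<s<\frac34 .
\end{equation}
Every activation below lasts at least $1/4$, so every rate $-16$ erases completely. Write $e=e_3(c_3)$.

\emph{Counters.} For $h=1,2,3$, neuron $U_h$ raises layer $A_h$ uniformly. The leader $A_h(c_h)$ fires with a lead of at least $1/2-\theta_0/4$. It erases the rest of its layer and raises $B_h(c_h)$ from the floor, so it stays on for time $1$. Then $B_h(c_h)$ stays on for time $1$, until $U_{h+1}$ fires, or $Y(e)$ if $h=3$. It leaves $A_h(c_h^+)$ at level $1/2$ and the rest of $A_h$ at the floor. These levels are held until $U_h$ fires again.

\emph{Selection.} Neuron $A_h(c_h)$ also erases the memory neurons whose $h$th digit differs from $e_h(c_h)$. When $Y(e)$ fires, $D(d(c))$ is therefore the only memory neuron above the floor. It fires after time $s$. The other memory neurons with third digit $e$ reach only $s<3/4$, and the remaining ones stay at $0$. Meanwhile $U_1$ rises from the floor to $s$.

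\emph{Loading.} Neuron $D(d(c))$ stays on for time $1$, until $Z(e)$ fires. By Lemma~\ref{L1}(ii), the targets of its plastic couplings have third digit different from $e$. They rise from the floor to the levels prescribed by $z^{c^+}(\xi)$ and are held there. All other memory neurons are erased; $D(d(c))$ itself is erased by $Z(e)$.

\emph{Decoding.} When $Z(e)$ fires, $Q_{a'}$ has the level
\begin{equation}
\lambda_{a'}(s)=\frac{1-\sigma_{a'}^2}4+\frac{\sigma_{a'}s}2=\frac{1+s^2-(s-\sigma_{a'})^2}4\in\Big(\frac15,\frac25\Big).
\end{equation}
By \eqref{window}, $|s-\sigma_{a'}|\ge3/(8m)$ for $a'\ne a$. Hence $Q_a$ leads by at least $1/(32m^2)$, and it fires after time $1-\lambda_a(s)$.

\emph{Execution.} Neuron $Q_a$ stays on for time $1$, until $M_a$ fires. It raises $U_1$ from $s$ to $1-(\sigma_a-s)<1$. Under $M_a$ this level grows at rate $\kappa$, so $U_1$ fires after time $(\sigma_a-s)/\kappa$. A further time $1/32$ gives the state $z^{c^+}(\xi)$.
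\end{proof}

Along the reference states, the time between the onsets of $M_{a(c)}$ and $M_{a(c^+)}$ is $\xi_c/\kappa+H_{c^+}$, where
\begin{equation}\label{H}
H_c=\frac{21}2+s_c-\lambda_{a(c)}(s_c),\qquad s_c=\sigma_{a(c)}-\xi_c .
\end{equation}
The term $H_c$ is the time taken by the interneurons. It satisfies $10<H_c<12$ and $|dH_c/d\xi_c|\le1$.

The final state in Lemma~\ref{L2} does not depend on the initial one. Errors therefore do not accumulate, however long the behavior is. We now transfer this property to Eq.~\eqref{LV}.

The \emph{cue set} $\mathcal C_c$ consists of the states with $x_k\ge\epsilon/3$ for all $k$, $|\ln x_{U_1}|\le1/\Lambda$, $z_{A_1(c_1)}=17/32$, and all levels within $\theta_0/8$ of $z^c(\xi')$ for some $\xi'\in\Xi$. As coordinates on it we use $\ln x_{U_1}$ and the levels of the other neurons. It is then compact and convex. From now on all norms are maximum norms, constants $C$ and those implied by $O(\cdot)$ depend only on $m,K,\eta$, and
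\[
\omega=\frac{\ln\Lambda}{\Lambda}.
\]
For $\epsilon\le n^{-C_0}$ we can make $\omega$ as small as needed by increasing $C_0$.

\begin{lemma}\label{L3}
Let $C_0$ be large enough, $\epsilon\le n^{-C_0}$, and $\xi\in\Xi$. A solution of \eqref{LV} starting in $\mathcal C_c$ has the sequence of winners described in Lemma~\ref{L2} and then crosses $\mathcal C_{c^+}$ transversally. The arrival point, the arrival time, and the switching times (in units of $\tau$) differ from those of the limiting system by $O(\omega)$. The same holds for their first derivatives with respect to the initial state and $\xi$.
\end{lemma}

Here the limiting system starts with $z_{U_1}=1$ and with negative levels replaced by $0$. The proof is given in Appendix~\ref{AB}. Note that the bounds are uniform in $n$ and $L$.

\section{Fast learning of a repertoire from observed movements}

Let us now consider a teacher and a learner. The teacher may be any agent, and its internal state is hidden. The learner recognizes motifs and measures their durations. We assume that it knows $m$, $T$, $K$, and the lengths $L_\nu$. Together with the choice of $\eta$, these determine all couplings except the plastic ones.

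\subsection{Learning algorithm}

\begin{itemize}
\item[$\mathbf S_0$:] Watch one period of each behavior and obtain $a(c)$ and $\theta_c$ for all $c\in\mathcal A$. Set the plastic couplings by \eqref{w} with $\xi=\theta$.
\item[$\mathbf S_1$:] For $k=1,2,\dots$ perform a round of rehearsal:
\begin{enumerate}
\item For each behavior, start the network at any point of one of its cue sets. Let $k$ steps pass, and then record the durations $16mT\hat\theta_c$ of the pieces over one cycle.
\item Compare them with the teacher's durations and update
\begin{equation}\label{rule}
\xi_c\leftarrow\xi_c+\theta_c-\hat\theta_c,\qquad c\in\mathcal A .
\end{equation}
\end{enumerate}
\end{itemize}

Equation \eqref{rule} is a delta rule \cite{WH}. Each timing error changes one synapse, namely the one between the last two memory neurons that fired before the piece began.

\subsection{Convergence}

\begin{theorem}\label{T3}
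Under the assumptions of Theorem~\ref{T1}, the algorithm keeps $\xi$ in $\Xi$. After $\mathbf S_0$ and $k\ge0$ rounds of $\mathbf S_1$, the learner has for each behavior a hyperbolic attracting limit cycle that attracts the cue sets of this behavior. On this cycle the motifs appear in the teacher's order, and every duration has relative error less than $10^{-k}$. As $k\to\infty$ the couplings converge, and the limiting network stores the repertoire.
\end{theorem}

The proof is given in Appendix~\ref{AC}. Neither the number of demonstrations nor the number of rounds needed for a given accuracy grows with the repertoire.

The proof also shows that, within $\Xi$, changing each $\xi_c$ by at most $\vartheta$ changes each duration by at most $2\vartheta/\theta_0$ times its target value. Thus the precision required of the plastic couplings does not grow with $L$ either.

\section{Conclusion}

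We have determined how much timed behavior a Lotka--Volterra network can hold. For a fixed library of motifs, a bounded ratio of durations, and a sufficiently weak input, $n$ neurons store any repertoire of total length $(1-o(1))n^2$, provided that interneurons are allowed. Almost no repertoire of total length above $n^2+2$ can be stored exactly. For example, Appendix~\ref{AA} with $p=10$ gives a network of $1569$ neurons for any behavior of length $728\,910$ on three motifs.

The proof of Theorem~\ref{T2} uses only analyticity and the number of parameters. Hence no analytic network model with $n^2+O(n)$ parameters and the same readout has a larger leading capacity. Purely inhibitory couplings, with one neuron on at a time, already attain this limit.

The results have several limitations. The exponent $C_0$ is large and we have not optimized it. Information is carried by very small activities, and we have not treated noise. Attraction is proved from the cue sets, not from arbitrary states. The lower bound concerns exact timing. Finally, the leading constant for networks without interneurons remains open: Corollary~\ref{C1} places it between $1$ and $m$.

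\appendix

\section{Proof of Lemma \ref{L1}}\label{AA}

A closed trail is a closed directed walk with no repeated edge. Closed trails of length at least $2$ on the vertices $\{1,\dots,p\}$ define a counter. Its elements are the edges of the trails, $b^+$ is the next edge on the same trail, and $e_h(b)$ is the head of $b$. The pair $(e_h(b^-),e_h(b))$ is then the edge $b$ itself. Property (ii) holds if the third counter has no loops.

For bounded $L$, take $p=L$, let all three counters consist of the same vertex-disjoint cycles of lengths $L_\nu$, and use the diagonal orbits. So we may assume that $L$ is large.

\subsection{One behavior}

Let $P=p(p-1)$, and take the least $p$ with $(P-1)P(P+1)\ge L$. For $R_3$ take an Eulerian circuit of the complete loopless digraph. For $R_2$ take one after adding a loop, and for $R_1$ take one after adding a loop and deleting a $2$-cycle. The lengths $P$, $P+1$, and $P-1$ are pairwise coprime, because $P$ is even. Hence all addresses form one orbit, of length $(1+O(1/p))L$. An address is determined by its three edges, which gives (iii). Since $p=L^{1/6}+O(1)$, we have $p^3+2p+6P=\sqrt L+O(L^{1/3})$.

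\subsection{General repertoires}

Balister \cite{Bal} proved that the complete loopless digraph on $p$ vertices decomposes into edge-disjoint closed trails of any prescribed lengths that are at least $2$ and sum to $p(p-1)$, except when $p=6$ and all lengths are $3$. Consequently, for $p\ge7$, it contains edge-disjoint closed trails of any lengths that are at least $2$ and sum to at most $p(p-1)-2$.

Fix $0<\zeta\le1/2$. The estimates in this subsection are for $L\to\infty$ with $\zeta$ fixed, uniformly in the lengths $L_\nu$. Let $p$ be the least integer with $p(p-1)\ge(1+2\zeta)L^{1/3}$. Round each $L_\nu$ up to the nearest number of the form $\lfloor(1+\zeta)^k\rfloor$. This costs a factor of at most $1+\zeta$ and leaves $O(\ln L)$ distinct values $\ell$. Let $q_\ell$ be the number of behaviors with value $\ell$. For each $\ell$ choose integers $\ell_1,\ell_2,\ell_3\ge2$ as follows.
\begin{enumerate}
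\item[(a)] If $\ell\le L^{1/4}$, take $\ell_1=\ell_2=\ell_3=\ell$.
\item[(b)] If $L^{1/4}<\ell\le L^{3/4}$, take the smallest triple $2k-1,2k,2k+1$ with product at least $\ell$.
\item[(c)] If $\ell>L^{3/4}$, let $\ell_1,\ell_2$ be the two largest primes below $L^{1/3}$. Let $\ell_3$ be the least integer that is at least $\ell/(\ell_1\ell_2)$ and is coprime to both.
\end{enumerate}
In case (c), $\ell/(\ell_1\ell_2)>L^{1/12}$, and one of any three consecutive integers is coprime to $\ell_1\ell_2$. So in all cases $\ell^*=\operatorname{lcm}(\ell_1,\ell_2,\ell_3)$ satisfies $\ell\le\ell^*\le(1+o(1))\ell$.

For $h=1,2$, let $R_h^\ell$ consist of $\lfloor L^{1/3}/\ell_h\rfloor$ edge-disjoint closed trails of length $\ell_h$. Then $|R_h^\ell|=(1-o(1))L^{1/3}$. In cases (a) and (b) this holds because $\ell_h=O(L^{1/4})$. In case (c) it follows from the prime number theorem, and there is a single trail. Let $R_h$ be the formal disjoint union of the sets $R_h^\ell$, so that different values of $\ell$ may use the same edges.

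Let $R_3^\ell$ consist of the least number of closed trails of length $\ell_3$ for which
\[
|R_1^\ell|\,|R_2^\ell|\,|R_3^\ell|\ge q_\ell\ell^* .
\]
In case (c) equality holds. In the other cases the rounding costs $O(L^{1/4})$ edges. Therefore
\[
\sum_\ell|R_3^\ell|\le(1+\zeta+o(1))L^{1/3}+O(L^{1/4}\ln L)\le p(p-1)-2 .
\]
We can thus choose all these trails, over all $\ell$, to be edge-disjoint. They form $R_3$.

Every orbit in $R_1^\ell\times R_2^\ell\times R_3^\ell$ has length $\ell^*$, and there are at least $q_\ell$ of them. Choosing $q_\ell$ orbits gives (i). The pair $(d(c^-),d(c))$ specifies three edges. The third determines $\ell$ and $c_3$, and then the first two determine $c_1$ and $c_2$. This gives (iii). Finally, $p^3=(1+2\zeta+o(1))^{3/2}\sqrt L$ and $\sum_h|R_h|=O(L^{1/3}\ln L)$. Letting $\zeta$ tend to $0$ slowly enough as $L\to\infty$ gives (iv). \hfill$\square$

\section{Proof of Lemma \ref{L3}}\label{AB}

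\subsection{Preliminary results}

We take $\mu=1$, so that $t=16\Lambda\tau$. A dot denotes $d/dt$ and a prime denotes $d/d\tau$. Let $\bar z$ be the limiting trajectory. Cut it at time $1/32$ after each switch. This gives fourteen \emph{segments}, each containing one switch $j\to i$. We call the other neurons \emph{silent} on the segment.

The margins in the proof of Lemma~\ref{L2} give a constant $\gamma=\gamma(m,K,\eta)>0$ such that the following holds on every segment, even if its end is moved by up to $1/100$ in $\tau$.
\begin{itemize}
\item We have $\gamma\le r_{ij}\le1$ and $r_{ji}=-16$, and neither coupling is plastic.
\item The switch occurs between $1/5$ and $1/\gamma$ units of $\tau$ after the start.
\item We have $\bar z_i,\bar z_j\ge\gamma$, and all silent levels are at most $1-\gamma$.
\end{itemize}
We write a segment as $0\le t\le t_1$, where $t_1=O(\Lambda)$, and put $\alpha=r_{ij}/16$.

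\begin{lemma}\label{L4}
Suppose that at $t=0$ we have $x_k\ge\epsilon/3$ for all $k$, $|\ln x_j|\le1/\Lambda$, and $z-\bar z=O(\omega)$. Then $z-\bar z=O(\omega)$ on the segment. The winner changes once, from $j$ to $i$, at a time $t_s$ within $O(\Lambda\omega)$ of the limiting switch. At $t_1$ the hypotheses hold with $i$ in place of $j$, and $\epsilon/x_k=O(1/\Lambda)$ for every $k$ with $r_{ki}\ge0$.
\end{lemma}

\begin{proof}
We work on the maximal initial interval on which $\|z-\bar z\|\le\gamma/2$. There the total silent activity is at most $n\epsilon^{\gamma/2}$, and $\epsilon/x_i,\epsilon/x_j\le\epsilon^{\gamma/2}$. For large $C_0$ all these quantities are at most $\Lambda^{-3}$. For $S=x_i+x_j$ and $y=\ln(x_i/x_j)$ we get
\begin{equation}\label{pair}
\dot S=S(1-S)-(1-\alpha)x_ix_j+O(\Lambda^{-3}),\qquad
\dot y=\alpha x_j+x_i+O(\Lambda^{-3}).
\end{equation}
Since $x_ix_j\le S^2/4$, the sum $S$ stays in $[3/4,5/4]$. Hence $|1-(\rho x)_k|\le2$, which preserves $x_k\ge\epsilon/3$. Also $\dot y\ge\alpha/2$. Thus $y$ has at most one zero $t_s$, and the integral of $\min(x_i,x_j)\le\frac54e^{-|y|}$ is bounded. Moreover,
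\begin{equation}\label{S}
\frac d{dt}|S-1|\le-\frac34|S-1|+x_ix_j+O(\Lambda^{-3}),
\end{equation}
so the integral of $|S-1|$ is bounded too.

Let $J(t)$ be the winner, which is $j$ before $t_s$ and $i$ afterwards. We have shown that
\begin{equation}\label{L1bound}
\int\Big(|x_{J}-1|+\sum_{k\ne J}x_k\Big)\,dt\le C .
\end{equation}
Consequently, for every neuron $k$,
\begin{equation}\label{G}
G_k(t):=\int_0^t\big(1-(\rho x)_k\big)\,d\tilde t=\frac1{16}\int_0^t r_{kJ(\tilde t)}\,d\tilde t+O(1).
\end{equation}

Let $\bar t$ be the time of the limiting switch. We have $y(0)=-\alpha\bar t+O(\Lambda\omega)$. As long as $y\le0$, Eqs.~\eqref{pair} and \eqref{L1bound} give $y(t)=\alpha(t-\bar t)+O(\Lambda\omega)$. So the change of winner can be neither early nor late by more than $O(\Lambda\omega)$.

Variation of constants gives
\begin{equation}\label{voc}
x_k(t)=x_k(0)e^{G_k(t)}+\epsilon\int_0^te^{G_k(t)-G_k(\tilde t)}\,d\tilde t .
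\end{equation}
Since $|\dot G_k|\le2$, $t=O(\Lambda)$, and $x_k(0)\ge\epsilon/3$, taking logarithms yields
\[
z_k(t)=\max\Big\{z_k(0)+\frac{G_k(t)}\Lambda,\ \max_{0\le\tilde t\le t}\frac{G_k(t)-G_k(\tilde t)}\Lambda\Big\}+O(\omega).
\]
The limiting level, which is stopped at $0$, obeys the same formula exactly, with $G_k/\Lambda$ replaced by the integral of its rate. By \eqref{G} and the estimate of $t_s$, it follows that $z-\bar z=O(\omega)$. For small $\omega$ the maximal interval is therefore the whole segment.

The time $t_1-t_s$ is at least a constant multiple of $\Lambda$, and $x_j\le Ce^{-\alpha(t-t_s)/2}$ after $t_s$. So \eqref{S} gives $x_i(t_1)=1+O(\Lambda^{-3})$. Finally, if $r_{ki}\ge0$, then $G_k(t_1)-G_k(\tilde t)\ge-C$ for $t_s\le\tilde t\le t_1$, and \eqref{voc} gives $x_k(t_1)\ge\epsilon\Lambda/C$.
\end{proof}

We next linearize. A variation $\delta\xi$ induces a variation $\delta r$ of the plastic rates. The variation $v$ of the levels satisfies
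\begin{equation}\label{var}
\dot v_k=-\sum_l\rho_{kl}x_lv_l-\frac\epsilon{x_k}v_k+\frac1{16\Lambda}\sum_l\delta r_{kl}\,x_l .
\end{equation}
The vector $z'$ is a bounded solution of the homogeneous equation. Under the hypotheses of Lemma~\ref{L4},
\begin{equation}\label{zprime}
z_k'(0)=r_{kj}+\frac{16\epsilon}{x_k(0)}+O(1/\Lambda).
\end{equation}

\begin{lemma}\label{L5}
In the setting of Lemma~\ref{L4}, let $\|\delta\xi\|$, $\|v(0)\|$, and $\Lambda|v_j(0)|$ be at most $N$. Put
\[
\Delta=-\frac{v_i(0)}{z_i'(0)},\qquad u=v+\Delta z',\qquad \phi_k(t)=\exp\Big(-\int_t^{t_1}\frac\epsilon{x_k}\,d\tilde t\Big).
\]
Then $u=O(N)$ and $u_i,u_j=O(N/\Lambda)$ on the segment, and $u_i(t_1)=O(N\Lambda^{-3})$. For every silent $k$,
\begin{equation}\label{silent}
u_k(t_1)=\phi_k(0)u_k(0)+\frac1{16\Lambda}\int_0^{t_1}\phi_k\sum_l\delta r_{kl}\,x_l\,dt+O(N/\Lambda).
\end{equation}
\end{lemma}

\begin{proof}
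The vector $u$ also solves \eqref{var}. By \eqref{zprime}, $u(0)=O(N)$, $u_i(0)=0$, and $u_j(0)=O(N/\Lambda)$. Let $V=\sup_t\|u(t)\|$. Since the couplings between $i$ and $j$ are not plastic,
\begin{equation}\label{pairvar}
\dot u_j=-x_ju_j-2x_iu_i+O(F),\qquad \dot u_i=-(1-\alpha)x_ju_j-x_iu_i+O(F),
\end{equation}
where $F=\Lambda^{-3}(V+N)$.

Before $t_s$, put $g=u_i-(1-\alpha)u_j$. Then $\dot g=(1-2\alpha)x_iu_i+O(F)$, and so
\[
\frac d{dt}\big(|u_j|+|g|\big)\le-x_j|u_j|+Cx_i\big(|u_j|+|g|\big)+CF .
\]
After $t_s$, put $g=u_j-2u_i$. Then $\dot g=(1-2\alpha)x_ju_j+O(F)$, and the same inequality holds with $i$ and $j$ exchanged. The integral of $\min(x_i,x_j)$ is bounded. Gronwall's inequality on the two intervals therefore gives
\begin{equation}\label{E}
\sup_t\big(|u_i|+|u_j|\big)+\int_0^{t_1}\big(x_i|u_i|+x_j|u_j|\big)\,dt\le C\Big(\frac N\Lambda+\Lambda F\Big).
\end{equation}

Integrating \eqref{var} for a silent $k$ now gives \eqref{silent} with the error $O(N/\Lambda+\Lambda F)$. In particular $V\le CN+C\Lambda^{-2}V$. Hence $V=O(N)$, and the error in \eqref{silent} and the right-hand side of \eqref{E} are $O(N/\Lambda)$. Finally, after $t_s$ we have $x_i\ge3/8$ and $x_j\le Ce^{-\alpha(t-t_s)/2}$. The second equation in \eqref{pairvar} then gives $u_i(t_1)=O(N\Lambda^{-3})$.
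\end{proof}

\subsection{Proof of the lemma}

Applying Lemma~\ref{L4} fourteen times gives the sequence of winners and the estimates of the levels and switching times. Near the end of the last segment, the level of $A_1(c_1^+)$ has derivative $1+O(1/\Lambda)$. It therefore crosses $17/32$ transversally, within $O(\omega)$ of the limiting time. The crossing point is $z^{c^+}(\xi)+O(\omega)$ and belongs to $\mathcal C_{c^+}$.

For the derivatives, take variations of the initial state and of $\xi$ of norm at most $1$. We apply Lemma~\ref{L5} to the segments in turn, using the final $u$ of one segment as the initial $v$ of the next. Passing from $v$ to $u$ shifts the clock of the perturbed solution by $\Delta$. At the switch, $u_i-u_j=O(1/\Lambda)$ and $z_i'-z_j'=16\dot y\ge\gamma/2$. Hence, up to $O(\omega)$, the variation of a switching time is the sum of the shifts made so far. The shift $\Delta=-v_i/r_{ij}+O(\omega)$ is thus the variation of the time for which $j$ stays on.

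Up to errors $O(\omega)$, a segment sets the variations of $i$ and $j$ to zero. By \eqref{silent}, it acts on a silent neuron $k$ according to three rules.

\emph{Erasure.} If $r_{kj}=-16$, the old variation is lost. Indeed, $t_s\ge3\Lambda$ and $G_k(t_s)=-t_s+O(1)$, so
\[
\int_0^{t_s}\frac\epsilon{x_k}\,dt=\ln\frac{x_k(t_s)}{x_k(0)}-G_k(t_s)\ge\Lambda ,
\]
and $\phi_k(0)\le\epsilon$.

\emph{Transport.} If $r_{kj}\ge0$, then $v_k$ becomes $\phi_k(0)(v_k+r_{kj}\Delta)$, with $0<\phi_k(0)\le1$. On the first segment this holds because $\Delta=0$. On the others it follows from \eqref{zprime} and the last assertion of Lemma~\ref{L4}. If the limiting level of $k$ is bounded away from $0$ on the segment, then $\phi_k=1+O(\omega)$.

\emph{Forcing.} The integral in \eqref{silent} matters only on the two segments in which $D(d(c))$ takes part, and only if $k$ receives a plastic coupling from it, say $w_{c'}$. On the first of these segments, the limiting level of $k$ leaves the floor at rate $w_{c'}>1/4$ after the switch. So $x_k\ge\epsilon\Lambda^3$, and hence $\phi_k=1+O(\omega)$, for $t\ge t_s+C\Lambda\omega$. By \eqref{L1bound}, the two segments contribute $\frac1{32}\delta\xi_{c'}$ and $\frac{31}{32}\delta\xi_{c'}$.

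We now follow the step, still omitting errors $O(\omega)$. Let $v^0$ be the initial variation.
\begin{itemize}
\item For $U_1$ we have $\Delta=0$. We also have $\Delta=0$ for the winners in the layers $A_h$, $B_h$, $D$, and $Q$, since the successor of each was erased on the preceding segment.
\item The neurons $A_2(c_2)$, $A_3(c_3)$, and $D(d(c))$ are held above the floor until their turn. Thus $\Delta=-v^0_{A_h(c_h)}$ for $U_h$, $h=2,3$, and $\Delta=\delta s:=-v^0_{D(d(c))}$ for the winner in $Y$.
\item The neurons $Q_a$ and $U_1$ are erased under $A_3(c_3)$. Under $Y$ they acquire the variations $\sigma_a\delta s/2$ and $\delta s$, and they stay above the floor until they fire. Thus $\Delta=-\sigma_a\delta s/2$ for the winner in $Z$, and $\Delta=-\delta s/\kappa$ for $M_a$.
\end{itemize}
These are exactly the variations of the activation times in Lemma~\ref{L2}.

It remains to find the final variation. A target of a plastic coupling $w_{c'}$ from $D(d(c))$ is erased under $Y$, receives $\delta\xi_{c'}$, and is then held above the floor. The other memory neurons have zero variation after the activation of $D(d(c))$, and afterwards they are only held or erased. Layer $A_h$ has zero variation after the activation of $A_h(c_h)$ and keeps it, because $\Delta=0$ for $B_h(c_h)$. Every remaining neuron is erased under $M_a$ or is one of $M_a$ and $U_1$.

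In particular, the variation of $A_1(c_1^+)$ is $O(\omega)$. Returning to the section $\mathcal C_{c^+}$ thus requires one more clock shift, of size $O(\omega)$. The variation of $\ln x_{U_1}$ is then $O(\omega)$ as well, because $u_{U_1}=O(\Lambda^{-3})$ and $z_{U_1}'=O(1/\Lambda)$. Hence the variation of the arrival point is that of $z^{c^+}(\xi)$, up to $O(\omega)$. \hfill$\square$

\section{Proofs of Theorems \ref{T1} and \ref{T3} and of Corollary \ref{C1}}\label{AC}

\subsection{Limit cycles}

Let $\Phi_c:\mathcal C_c\times\Xi\to\mathcal C_{c^+}$ be the arrival map of Lemma~\ref{L3}. The limiting arrival point does not depend on the initial state, and $\mathcal C_c$ is convex. So $\Phi_c$ has Lipschitz constant at most $C\omega<1$ in the state. The composition of these maps along $O_\nu$ is a contraction. Its fixed point gives a hyperbolic attracting limit cycle, which attracts the cue sets of behavior $\nu$ and produces its motifs in the correct order. This holds for all $\nu$ and all $\xi\in\Xi$.

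Let $X_c(\xi)\in\mathcal C_c$ be the successive points of these cycles. They are smooth in $\xi$ and satisfy $X_{c^+}=\Phi_c(X_c,\xi)$. Differentiating gives
\[
\max_c\|\partial_\xi X_c\|\le C\omega\max_c\|\partial_\xi X_c\|+1+C\omega .
\]
These derivatives are therefore bounded by $2$. Lemma~\ref{L3} then shows that $X_c(\xi)=z^c(\xi)+O(\omega)$ in $C^1(\Xi)$.

Let $16mT\Theta_c(\xi)$ be the duration of piece $c$ on its cycle. By Lemma~\ref{L3} and Eqs.~\eqref{par} and \eqref{H},
\begin{equation}\label{Theta}
\Theta_c(\xi)=\xi_c+\kappa H_{c^+}(\xi_{c^+})+O(\omega)\qquad\text{in }C^1(\Xi).
\end{equation}
For large $C_0$ we obtain
\begin{equation}\label{near}
\|\Theta(\xi)-\xi\|\le13\kappa,\qquad \|\partial_\xi\Theta-I\|\le\kappa+C\omega\le\frac1{20}.
\end{equation}

\subsection{Proof of Theorem \ref{T3}}

Let $\xi^k$ be the vector after $k$ rounds, with $\xi^0=\theta$. Suppose that $\xi^{k-1}\in\Xi$. The $k$ initial steps of round $k$ bring the state within $C(C\omega)^k$ of the limit cycle. The switching times are uniformly Lipschitz in the state. Thus, for large $C_0$, the measured durations satisfy
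\[
\|\hat\theta-\Theta(\xi^{k-1})\|\le\kappa\,10^{-k}.
\]
By \eqref{rule} and \eqref{near}, $\|\xi^k-\theta\|=\|\xi^{k-1}-\hat\theta\|\le14\kappa<\theta_0/2$. Hence $\xi^k\in\Xi$.

Put $E_k=\|\Theta(\xi^k)-\theta\|$. We have $E_0\le13\kappa$. The increment $\xi^k-\xi^{k-1}$ differs from $\theta-\Theta(\xi^{k-1})$ by at most $\kappa10^{-k}$. The second bound in \eqref{near} therefore gives
\[
E_k\le\frac{E_{k-1}}{20}+2\kappa\,10^{-k}.
\]
By induction, $E_k\le13\kappa10^{-k}<\theta_0\,10^{-k}$. Since $\theta_c\ge\theta_0$, every piece has relative error less than $10^{-k}$, and so does every motif. The increments of $\xi^k$ are summable. Their limit $\xi^*\in\Xi$ satisfies $\Theta(\xi^*)=\theta$, so the limiting network stores the repertoire. \hfill$\square$

\subsection{Proof of Theorem \ref{T1}}

Take $\xi=\xi^*$. The bounds on $n$ follow from \eqref{size} and Lemma~\ref{L1}, and the bounds on $\rho$ follow from Table~\ref{tab}. During piece $c$, the interneurons win for a fraction $(\kappa H_{c^+}+O(\omega))/\theta_c\le13\kappa/\theta_0<\eta$ of the time. \hfill$\square$

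\subsection{Proof of Corollary \ref{C1}}

Replace each interneuron $k$ by $m$ copies $(k,a)$, and link $(k,a)$ to motif $a$. Regard $M_a$ as belonging to copy $a$. The rate of a motor neuron under any copy of $j$ is its old rate under $j$. The rate of an interneuron $(k,a)$ under a different neuron $(j,a')$ is $r_{kj}$, with one exception: it is $-16$ if $a\ne a'$ and either $k=j$ or the layer of $k$ immediately follows that of $j$ in the cyclic order \eqref{order}.

All copies of an interneuron are thus loaded and held as before. During the activation that precedes their layer, only the copy belonging to the current motif rises, and the others are erased. Hence $M_a$ is followed by the interneurons of Lemma~\ref{L2} in copy $a$, with the same activation times, until the next motor neuron fires.

As before, the final state of a step depends only on $c$ and $\xi$, and we take it as the new reference state. The three properties of segments in Appendix~\ref{AB} still hold. The additional silent neurons obey the same rules of erasure, transport, and forcing. So Lemma~\ref{L3} and Eq.~\eqref{Theta} hold for the enlarged network, and the same argument gives a vector $\xi^*$ with exact durations. Every winner is now linked to the current motif. The lower bound is Theorem~\ref{T2}. \hfill$\square$

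\section{Proof of Theorem \ref{T2}}\label{AD}

Fix $n$ with $n^2+2<L$, and write $\pi=(\rho,\epsilon,\mu)\in\mathbb R^{n^2+2}$. By the implicit function theorem, a hyperbolic cycle extends to a family of periodic solutions $x(t;\pi)$ over an open set of parameters. The family is smooth in $(t,\pi)$ and analytic in $t$. Up to phase, it contains every periodic solution with nearby parameters, initial point, and period. By the Lindel\"of property, countably many such families contain all hyperbolic cycles of all networks of size $n$.

The output can change only when the winner changes. This happens at a zero of some difference $x_i-x_j$ that does not vanish identically in $t$. By analyticity the zero has finite order. It is therefore a simple zero of $\partial_t^k(x_i-x_j)$ for some $k\ge0$. For each family and each $i,j,k$, the implicit function theorem shows that these simple zeros lie on countably many graphs $t=t(\pi)$ of smooth functions defined on open sets.

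Every duration is a difference of two such times, and all behaviors of a stored repertoire share the same $\pi$. Hence the vector of $L$ durations lies in the image of one of countably many smooth maps from open subsets of $\mathbb R^{n^2+2}$ to $\mathbb R^L$. Each image has measure zero. Taking the union over all $n$ with $n^2+2<L$ completes the proof. \hfill$\square$

\end{document}
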